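# Optimal Parallel Approximation for Statistical Subset Selection Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best approximation ratios achievable in polynomial time for feature selection and for Bayesian A-optimal design, and we attain them with parallel algorithms. Earlier guarantees for these objectives, sequential or parallel, come from relaxations of submodularity.

For A-optimal design with an isotropic prior, those guarantees depend on the data and can be arbitrarily close to zero. We obtain the ratio $3/4-\epsilon$ on every instance in $O(\log n)$ rounds. We prove that $3/4+\epsilon$ is impossible in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

For feature selection, greedy guarantees $1-e^{-\gamma}$, where $\gamma$ is the restricted strong concavity divided by the coordinate smoothness. At bounded condition number we obtain $\gamma-\epsilon$ in a constant number of rounds, and we prove that $\gamma+\epsilon$ is NP-hard. More generally, the threshold for competing with the best $k$ features using $tk$ features is $\min\{1,\gamma t\}$.

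## 1 Introduction

Choosing $k$ of $n$ features for a regression and choosing $k$ of $n$ experiments to run are two basic selection problems in statistics. Neither objective is submodular, but both are *weakly submodular* [DK11, EKDN18, BBKT17], and their approximation theory has been built on this fact. We ask how well they can be approximated, and whether parallel algorithms must settle for less.

**The standard guarantees come from greedy.** For feature selection, $k$ sequential greedy steps give the ratio $1-e^{-\gamma}$ [DK11, EKDN18]. In linear regression, $\gamma$ is the smallest sparse eigenvalue of the correlation matrix. The bound is only $1-1/e$ even as the features become orthogonal. For Bayesian A-optimal design, greedy gives $1-e^{-\gamma_A}$, where $\gamma_A$ tends to zero as the measurements become more precise [BBKT17]. The related bounds in [CR17, HFWK19] degrade in the same way.

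**Known parallel guarantees are weaker.** Building on adaptive sampling [BS18], Qian and Singer [QS19] introduced differential submodularity and the algorithm DASH, which runs in $O(\log n)$ rounds. Its ratio for design is $1-e^{-\gamma_A^4}-\epsilon$. For feature selection it is $1-e^{-1/\kappa^4}-\epsilon$, where $\kappa\ge1/\gamma$ is the restricted condition number.

**Weak submodularity cannot give more.** With polynomially many value queries, the greedy ratio is optimal for general weakly submodular functions [HFWK19]. Moreover, the true submodularity ratio of the design objective can be arbitrarily small (Appendix A). Better algorithms must use other properties of the objectives.

### 1.1 The price of rounding

The property we use is that fractional solutions can be rounded at an explicit price. In feature selection, the price is paid in value and is proportional to a variance. In design, it is paid in cardinality. Measure value in units of the prior variance. Then a fractional design of total weight $P$ and value $F$ can be rounded to about $P+F$ experiments of the same value.

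To reach value $\tau k$, we should therefore spend only $(1-\tau)k$ on the fractional design. We show that this suffices whenever the optimum is at least $\psi(\tau)k$, for the following function.

**Definition 1.** The *design curve* is the increasing bijection of $[0,1]$ given by
$$\psi(\tau)=\frac{\tau}{1-\tau+\tau^2}.$$

The ratio $\tau/\psi(\tau)$ has minimum $3/4$, attained at $\tau=1/2$.

### 1.2 Main results

Our algorithms (Theorems 7 and 8) and hardness results (Theorems 9 and 10) match.

| | Greedy | DASH | This paper | Hard to achieve |
|---|---|---|---|---|
| Feature selection | $1-e^{-\gamma}$ | $1-e^{-1/\kappa^4}-\epsilon$ | $\gamma-\epsilon$ in $O(\kappa/\epsilon^2)$ rounds | $\gamma+\epsilon$ |
| A-optimal design | $1-e^{-\gamma_A}$ | $1-e^{-\gamma_A^4}-\epsilon$ | $\frac34-\epsilon$ in $O(\epsilon^{-4}\log\frac{2n}{k})$ rounds | $\frac34+\epsilon$ |

For design, the bounds match at every point of the curve $\psi$. For feature selection, they match for every constant enlargement of the budget. In particular, $k/\gamma$ features suffice to come within $\epsilon$ of the best $k$, and the factor $1/\gamma$ is sharp.

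The ratio $\gamma-\epsilon$ assumes strong concavity on sets of $O(k/(\gamma\epsilon^2))$ features, whereas the greedy bound needs only $2k$. For linear regression we also treat the weaker hypothesis. There we obtain a ratio arbitrarily close to a function $\alpha(\gamma)\ge\gamma-\gamma^2/4$. This function exceeds $1-e^{-\gamma}$ for every $\gamma\in(0,1]$ and equals $1$ at $\gamma=1$.

**Conceptual overview.** For design, and for feature selection at bounded condition number, parallelism costs nothing in the worst-case ratio. The condition number, which limits the ratio of DASH, affects only our number of rounds. Our algorithms read the data through gradients and matrix inverses, so value-oracle lower bounds do not apply to them. Throughout, $\gamma$ is the spectral parameter. The submodularity ratio of a particular instance may be larger.

**Technical overview.** For feature selection, we average hard-thresholding steps and then sample each feature according to how often it was used. For design, we solve a shrunken convex relaxation and gradually exchange fractional weight for sampled experiments. Each exchange keeps the expected posterior covariance from increasing. Both hardness proofs start from Label Cover. In the design reduction, a consistent labeling yields an orthogonal basis. If there is no good labeling, an integration-by-parts identity shows that no selection does noticeably better than independent random vectors.

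**Paper organization.** Section 2 defines the problems, and Section 3 proves the rounding results. Section 4 presents the algorithms and Section 5 the lower bounds. Appendix B discusses the earlier work we build on. The remaining proofs are in Appendices C–E.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathbf 1_S$ for the indicator vector of $S$, and $\circ$ for the entrywise product. For an objective $f$ and $1\le k<n$, let $O$ be an optimal set of size $k$ and let $\mathrm{OPT}=f(O)$. We assume $\mathrm{OPT}>0$. In proofs we take $\epsilon\le1/4$, allow a loss of $O(\epsilon)$, and rescale at the end.

**Feature selection.** Let $\ell:\mathbb R^n\to\mathbb R$ be differentiable and concave with $\ell(0)=0$, and let
$$f(S)=\max\{\ell(w):\operatorname{supp}(w)\subseteq S\}.$$
Let $w^*$ attain $f(O)$. The gap $G(z,d)=\ell(z)+\langle\nabla\ell(z),d\rangle-\ell(z+d)$ is nonnegative and convex in $d$.

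**Definition 2.** The function $\ell$ is *$s$-regular* with parameters $0<m\le L\le M$ if:

- $G(z,d)\le\frac L2\|d\|^2$ for all $z$ and all $1$-sparse $d$;
- $G(z,d)\le\frac M2\|d\|^2$ for all $z$ and all $2k$-sparse $d$;
- $\ell$ is $m$-strongly concave on every coordinate subspace of dimension at most $s$.

We set $\gamma=m/L$ and $\kappa=M/m$. The parameters are given to the algorithm.

In linear regression with unit-norm columns,
$$\ell(w)=\tfrac12\big(\|y\|^2-\|y-Xw\|^2\big)=b^\top w-\tfrac12w^\top Cw,$$
where $b=X^\top y$ and $C=X^\top X$ is the correlation matrix. Here $L=1$, while $m=\lambda_{\min}(s)$ and $M=\lambda_{\max}(2k)$ are sparse eigenvalues of $C$. The logistic log-likelihood satisfies the two smoothness conditions with these values divided by four. Its strong concavity is a hypothesis, as in [EKDN18, QS19], and is guaranteed by a ridge penalty.

**A-optimal design.** With prior precision $\beta^2I$, noise variance $\sigma^2$ and nonzero experiments $x_i\in\mathbb R^d$, the objective of [BBKT17, QS19] is the variance reduction
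$$\operatorname{Tr}(\beta^{-2}I)-\operatorname{Tr}\big(\beta^2I+\sigma^{-2}X_SX_S^\top\big)^{-1}.$$
We multiply it by $\beta^2$ and put $a_i=x_i/(\beta\sigma)$. For $p\ge0$, define
$$W(p)=\Big(I+\sum_ip_ia_ia_i^\top\Big)^{-1},\qquad q_i(p)=a_i^\top W(p)a_i,$$
$$F(p)=\operatorname{Tr}(I-W(p))=\sum_ip_iq_i(p).$$
The objective is then $f(S)=F(\mathbf 1_S)$. We use three standard facts.

- $F$ is concave and nondecreasing, and $\partial_iF=a_i^\top W^2a_i\le q_i$.
- $q_i$ is nonincreasing, and $q_i(cp)\le q_i(p)/c$ for $0<c\le1$.
- $1/q_i(p)=\min\{z^\top W(p)^{-1}z:a_i^\top z=1\}$ is concave in $p$.

Since $f(S)<|S|$ for nonempty $S$, we may define $\tau^*=\psi^{-1}(\mathrm{OPT}/k)<1$. It satisfies $\frac34\mathrm{OPT}\le\tau^*k\le\mathrm{OPT}$.

**Adaptivity.** A *round* consists of polynomially many simultaneous evaluations of $f$, $\nabla\ell$ or $W$, followed by a computation of polynomial work and polylogarithmic depth. For linear regression and design, the evaluations themselves have polylogarithmic depth. Algorithms are stated in real arithmetic.

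## 3 Feature Selection and A-Optimal Design Can Be Rounded in Parallel

### 3.1 Rounding a mixture of sparse models

Fix $\rho$ with $2\,\mathrm{OPT}\le m\rho^2\le4\,\mathrm{OPT}$, and let $\mathcal B$ be the set of $k$-sparse vectors of norm at most $\rho$. Strong concavity gives $\frac m2\|w^*\|^2\le\mathrm{OPT}$, so $w^*\in\mathcal B$.

A *mixture* is a finitely supported distribution on $\mathcal B$. Its mean, variance and frequencies are
$$v=\mathbb Ew,\qquad V=\mathbb E\|w-v\|^2,\qquad x_i=\Pr[w_i\ne0].$$

Let $\delta=\epsilon\gamma$. Fix $k_0=O(\delta^{-2}\log(1/\delta))$ such that $e^{-\delta^2k/2}\sqrt{8k/\gamma}\le\epsilon$ for all $k\ge k_0$.

**Lemma 3.** Let $K\ge k\ge k_0$, and let $R$ contain each $i$ independently with probability $\pi_i=(1-\delta)\min\{1,Kx_i/k\}$. For every $a\in[0,1]$,
$$\mathbb E\big[f(R)\mathbf 1_{|R|\le K}\big]\ \ge\ \ell(av)-\frac{a^2Lk}{2K}V-5\epsilon\,\mathrm{OPT}.$$

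*Proof.* Coordinates with $x_i=0$ have $v_i=0$, and we ignore them. Let $u_i=av_i\mathbf 1_{i\in R}/\pi_i$. Then $\mathbb Eu=av$ and $f(R)\ge\ell(u)$.

By Cauchy–Schwarz, $v_i^2\le x_i\mathbb Ew_i^2$. Hence $\sum_iv_i^2/x_i\le\rho^2$ and $\sum_iv_i^2(1/x_i-1)\le V$. Since $1/\pi_i-1\le\frac kK(1/x_i-1)+2\delta/x_i$,
$$\mathbb E\|u-av\|^2\le a^2\Big(\frac kKV+2\delta\rho^2\Big).\tag{1}$$

Pass from $av$ to $u$ one coordinate at a time. The changes are independent, $1$-sparse and of mean zero. Therefore
$$\mathbb E\ell(u)\ge\ell(av)-\tfrac L2\mathbb E\|u-av\|^2\ge\ell(av)-\frac{a^2Lk}{2K}V-4\epsilon\,\mathrm{OPT}.$$

It remains to discard the event $|R|>K$. We have $\mathbb E|R|\le(1-\delta)K$, so a Chernoff bound gives
$$\Pr[\,|R|>K\mid i\in R\,]\le\Pr[\,|R|\ge K\,]\le e^{-\delta^2k/2}.\tag{2}$$
Let $b=\nabla\ell(0)$. Then $\ell(u)\le b^\top u$, and $b_i^2/(2L)\le f(\{i\})\le\mathrm{OPT}$. Also $\|v\|_1\le\sqrt k\rho$. Thus
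$$\mathbb E\big[\ell(u)\mathbf 1_{|R|>K}\big]\le e^{-\delta^2k/2}\|b\|_\infty\|v\|_1\le\epsilon\,\mathrm{OPT}.\qquad\square$$

### 3.2 Rounding a fractional design

The same unbiased sparsification lets us trade fractional weight for whole experiments.

**Lemma 4.** Let $p'\le p$ lie in $[0,1]^n$. Form $\tilde p$ from $p'$ by independently raising each coordinate with $p_i'<p_i$ to $1$, with probability
$$\pi_i=\min\Big\{1,\ (p_i-p_i')\Big(\frac1{1-p_i'}+q_i(p')\Big)\Big\}.$$
Then $\mathbb EW(\tilde p)\preceq W(p)$ and $\mathbb E\|\tilde p\|_1\le\|p\|_1+\sum_i(p_i-p_i')q_i(p')$.

*Proof.* For $h\ge0$ and any $z$, the Woodbury identity gives
$$z^\top W(p'+h)z=\min_c\ \Big\|W(p')^{1/2}\Big(z-\sum_ic_ia_i\Big)\Big\|^2+\sum_i\frac{c_i^2}{h_i},$$
where the sums range over the support of $h$. Let $c$ be the minimizer for $h=p-p'$. For $\tilde p$, use the coefficient $c_i/\pi_i$ if coordinate $i$ was raised, and $0$ otherwise. By independence,
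$$\mathbb E\,z^\top W(\tilde p)z\le\Big\|W(p')^{1/2}\Big(z-\sum_ic_ia_i\Big)\Big\|^2+\sum_ic_i^2\Big[\Big(\frac1{\pi_i}-1\Big)q_i(p')+\frac1{\pi_i(1-p_i')}\Big].$$
Each bracket is at most $1/h_i$. For $\pi_i<1$ this follows from the choice of $\pi_i$, and for $\pi_i=1$ it follows from $h_i\le1-p_i'$. This proves the first claim. The second follows from $\pi_i(1-p_i')\le h_i(1+q_i(p'))$. $\square$

Given $p\in[0,1]^n$ and an integer $r\ge2$, the procedure $\mathrm{Exchange}(p,r)$ applies this step repeatedly. Start with $S_0=\emptyset$. Let $P^j$ equal $1$ on $S_j$ and $(1-j/r)p$ elsewhere. For $j=1,\dots,r-1$:

1. Obtain $P'$ from $P^{j-1}$ by lowering the coordinates outside $S_{j-1}$ to $(1-j/r)p$.
2. Apply Lemma 4 to $P'\le P^{j-1}$, and add the raised coordinates to $S_{j-1}$ to form $S_j$.

The output is $S=S_{r-1}$.

**Theorem 5.** Let $\Psi=\|p\|_1+(1+\frac{\ln r}r)F(p)$. The output of $\mathrm{Exchange}(p,r)$ satisfies
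$$\mathbb Ef(S)\ge(1-1/r)F(p),\qquad\mathbb E(|S|-\Psi)_+\le2r\sqrt\Psi.$$

*Proof.* Let $Y_j=\sum_ip_iq_i(P^j)$, so $Y_0=F(p)$. By Lemma 4, $Y_j$ is a supermartingale and $F(P^j)$ is a submartingale. Moreover,
$$f(S)=\sum_{i\in S}q_i(\mathbf 1_S)\ge\sum_{i\in S}q_i(P^{r-1})\ge F(P^{r-1})-Y_{r-1}/r.$$
Taking expectations proves the first claim.

In step $j$ we have $P'\ge\frac{r-j}{r-j+1}P^{j-1}$. By Lemma 4, the expected increase in total weight is at most $\frac1r(1+\frac1{r-j})Y_{j-1}$. Hence
$$\Psi_j=\|P^j\|_1+c_jY_j,\qquad c_j=\sum_{l=j+1}^{r-1}\frac1r\Big(1+\frac1{r-l}\Big),$$
is a supermartingale. Since $c_0\le1+\frac{\ln r}r\le2$, we have $\Psi_0\le\Psi$. Also $|S|\le\Psi_{r-1}$, so $\mathbb E|S|\le\Psi$.

Every possible value $P$ of $P^j$ satisfies $P\ge p/r$. Raising one coordinate subtracts from $W(P)$ a rank-one matrix $E$ with $0\preceq E\preceq W(P)$. It therefore lowers $Y_j$ by
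$$\sum_ip_ia_i^\top Ea_i\le r\operatorname{Tr}(W(P)^{-1}E)\le r.$$
It raises the total weight by at most $1$, so it changes $\Psi_j$ by at most $2r$. By the Efron–Stein inequality, the conditional variance of $\Psi_j$ is at most $4r^2\sum_i\pi_i$. Summing over the steps, the martingale part of $\Psi_{r-1}-\Psi_0$ has second moment at most $4r^2\mathbb E|S|\le4r^2\Psi$. This proves the second claim. $\square$

The next lemma shows that a good fractional design remains after the price of rounding has been set aside.

**Lemma 6.** If $0\le\tau\le\tau^*$, then $F((1-\tau)\mathbf 1_O)\ge\tau k$.

*Proof.* List the nonzero eigenvalues of $\sum_{i\in O}a_ia_i^\top$, padded with zeros, as $\lambda_1,\dots,\lambda_k$. The numbers $u_j=\lambda_j/(1+\lambda_j)$ have mean $\mathrm{OPT}/k\ge\psi(\tau)$, and
$$F((1-\tau)\mathbf 1_O)=\sum_{j=1}^k\frac{(1-\tau)u_j}{1-\tau u_j}.$$
The summand is convex and increasing in $u_j$, and equals $\tau$ at $u_j=\psi(\tau)$. Jensen's inequality finishes the proof. $\square$

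## 4 The Algorithms

### 4.1 Feature selection

**Algorithm 1: Averaged thresholding** (parameters $\theta\in(0,1]$, radius $\rho$, budget $K\ge k$)

1. Set $v^0=x^0=0$, $\eta=\epsilon/\kappa$ and $T=\lceil2\kappa/\epsilon^2\rceil$.
2. For $t=0,\dots,T-1$:
   - Put $z=\theta v^t$, and let $w^t$ be a point of $\mathcal B$ nearest to $z+\nabla\ell(z)/m$.
   - Set $v^{t+1}=(1-\eta)v^t+\eta w^t$ and $x^{t+1}=(1-\eta)x^t+\eta\mathbf 1_{\operatorname{supp}(w^t)}$.
3. For each $t\le T$, sample $R_t$ from the frequencies $x^t$ as in Lemma 3.
4. Return the best $R_t$ of size at most $K$, or $\emptyset$ if there is none.

**Algorithm overview.** The nearest point is found by keeping the $k$ entries of largest magnitude and scaling into the ball. The step $1/m$ is longer than the usual step $1/M$ of iterative hard thresholding, and averaging keeps the iteration stable.

We guess $\rho$ in parallel. Let $g$ be the sum of the $k$ largest squared entries of $\nabla\ell(0)$. Then $g/M\le2\,\mathrm{OPT}\le g/m$, so one of the values $m\rho^2=2^jg/M$ with $0\le j\le\lceil\log_2\kappa\rceil$ is valid. If $k<k_0$, we instead evaluate all sets of size $k$ in one round. The work per round is polynomial for fixed $\epsilon$ and $\gamma$.

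**Algorithm analysis.** For $\theta=1$, the loop is a conditional gradient method for $\ell(v)-\frac m2V$ over mixtures. Rounding with $K=k$ charges $\frac L2V$ instead. Scaling $v$ by $\gamma=m/L$ reconciles the two, because it scales the variance by $\gamma^2$. The full proof is in Appendix C.

**Theorem 7.** In $O(\kappa/\epsilon^2)$ rounds, Algorithm 1 achieves the following.

(a) If $\ell$ is $s$-regular for a suitable $s=O(k/(\gamma\epsilon^2))$, it returns a set $S$ with $|S|\le K$ and
$$\mathbb Ef(S)\ge\big(\min\{1,\gamma K/k\}-\epsilon\big)\mathrm{OPT}.$$

(b) For linear regression with $\gamma=\lambda_{\min}(2k)$, it returns a set $S$ with $|S|\le k$ and $\mathbb Ef(S)\ge(\alpha(\gamma)-\epsilon)\mathrm{OPT}$, where
$$\alpha(\gamma)=\gamma-\frac{(1-\gamma)\gamma^2}{(1+\sqrt{1-\gamma^2})^2}\ \ge\ \gamma-\frac{\gamma^2}4\ >\ 1-e^{-\gamma}.$$

### 4.2 A-optimal design

**Algorithm 2: Shrink and exchange** (parameter $\tau\in(0,1)$)

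1. Set $\nu=\tau/\epsilon$, $T=2\lceil\log_2(n/(\epsilon k))\rceil$ and $p^0=(\epsilon k/n)\mathbf 1$.
2. For $t=0,\dots,T-1$:
   - If $F(p^t)\ge\tau k$, set $p=p^t$ and go to step 5.
   - Otherwise set $p_i^{t+1}=\min\{1,p_i^tq_i(p^t)/\nu\}$ for all $i$.
3. Set $\bar p=\min\{\mathbf 1,\frac2T\sum_{t=0}^Tp^t\}$, entrywise.
4. By entropic mirror ascent, maximize $F(p)$ to additive error $\epsilon\tau k$ over
$$p=\bar p+(1-\tau)(\mathbf 1-\bar p)\circ z,\qquad z\in[0,1]^n,\quad\|z\|_1=k.$$
5. Replace $p$ by $(1-\epsilon)^jp$, for the least $j\ge0$ that makes $F\le\tau k$.
6. Let $S=\mathrm{Exchange}(p,\lceil\epsilon^{-2}\rceil)$. If $|S|>k$, keep the $k$ elements with the largest $q_i(\mathbf 1_S)$.

**Algorithm overview.** The gradient of $F$ can be arbitrarily large. Steps 1–3 spend $O(\epsilon k)$ weight to bound it, which makes the number of iterations in step 4 independent of the data. Step 5 caps the price of rounding.

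We guess $\tau$ in parallel. Let $f_{\max}=\max_if(\{i\})$. Since $f(S)=\sum_{i\in S}q_i(\mathbf 1_S)\le|S|f_{\max}$, we have $\tau^*\in[3f_{\max}/(4k),f_{\max}]$. Thus one of $O(\epsilon^{-1}\log 2k)$ guesses lies in $[(1-\epsilon)\tau^*,\tau^*]$. If $k=O(\epsilon^{-6})$, we evaluate all sets of size $k$ instead.

**Algorithm analysis.** Lemma 6 guarantees a fractional design with value about $\tau k$ and weight about $(1-\tau)k$. Theorem 5 turns it into about $k$ experiments. The full proof is in Appendix D.

**Theorem 8.** For every fixed $\epsilon>0$ and every design instance, Algorithm 2 uses polynomial work and $O(\epsilon^{-4}\log(2n/k))$ rounds. It returns a set $S$ with $|S|\le k$ and
$$\mathbb Ef(S)\ \ge\ k\,\psi^{-1}(\mathrm{OPT}/k)-\epsilon\,\mathrm{OPT}\ \ge\ \big(\tfrac34-\epsilon\big)\mathrm{OPT}.$$

## 5 Matching Lower Bounds

The following results apply to all polynomial-time algorithms, with no restriction on rounds. They are proved in Appendix E.

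**Theorem 9.** Fix rationals $\gamma\in(0,1)$, $t\ge1$ and $\epsilon>0$ with $\gamma t+\epsilon<1$. Given a linear regression instance and a number $\vartheta>0$, it is NP-hard to distinguish these cases:

- some set of $k$ features has value at least $\vartheta$;
- every set of at most $tk$ features has value at most $(\gamma t+\epsilon)\vartheta$.

This holds even when all eigenvalues of the full correlation matrix lie between $\gamma$ and a constant depending only on $\gamma,t,\epsilon$.

These instances are $s$-regular for every $s$ and have bounded $\kappa$. Algorithm 1 therefore reaches the threshold on them in a constant number of rounds.

**Theorem 10.** Fix $\tau\in(0,1)$ and a sufficiently small $\epsilon>0$. For A-optimal design, it is NP-hard under randomized reductions to distinguish $\mathrm{OPT}\ge(\psi(\tau)-\epsilon)k$ from $\mathrm{OPT}\le(\tau+\epsilon)k$.

Taking $\tau=1/2$, no polynomial-time algorithm achieves a constant ratio above $3/4$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

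## A Motivational Examples

**The design objective can have a vanishing submodularity ratio.** For $h\ge1$, let $a_0=(h,0)$ and $a_\pm=(h^2,\pm1)$. Once $a_0$ is selected, each of $a_\pm$ has marginal value $a_\pm^\top W^2a_\pm/(1+a_\pm^\top Wa_\pm)\le4/h^2$. Together they add at least $2/3$. The submodularity ratio is therefore at most $12/h^2$.

**The unshrunken relaxation has an unbounded gap.** Take $n$ orthogonal experiments of norm $h\to\infty$. Then $F((k/n)\mathbf 1)\to n$, while $\mathrm{OPT}<k$. So the ratio $3/4$ cannot be obtained by comparing with the usual fractional optimum.

## B Relationship to Earlier Work

**Feature selection.** Our relaxation is a mixture form of the Boolean relaxation [PWE15] and the $k$-support norm [AFS12]. Unbiased sparsification is Maurey's method, which was applied to sparse optimization in [SSZ10]. Its use in Lemma 12, to extend restricted curvature to dense vectors, follows the idea of the transfer principle in [Oli16].

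With an enlarged budget, Axiotis and Sviridenko [AS20] match the optimum using $O(k/\gamma)$ features by sequential local search. Liu and Barber [LB20] use about $\kappa k$ features by iterative thresholding. Theorem 7 gives $k/\gamma\le\kappa k$, with the sharp constant.

Foster, Karloff and Thaler [FKT15] prove hardness without a spectral promise. Lin, Mirrokni and Woodruff [LMW26] prove a barrier in terms of $\kappa$ under a small-set expansion hypothesis. Theorem 9 concerns the different parameter $\gamma$. It is exact and assumes only $\mathrm P\ne\mathrm{NP}$.

**Design.** The closest work is by Dereziński, Liang and Mahoney [DLM20], which builds on proportional volume sampling [NST19]. Their determinantal process already rounds $p$ to a set of expected size at most $\|p\|_1+F(p)$ without increasing the expected covariance. They use it to minimize the remaining variance when $k$ is large compared with an effective dimension.

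Theorem 5 achieves nearly the same trade-off with a constant number of rounds of independent sampling. Lemma 6 converts it into a guarantee for variance reduction at every $k$. To our knowledge, no data-independent ratio was previously known for this objective. Steps 1–3 of Algorithm 2 are a capped version of the John ellipsoid iteration of [CCLY19].

**Hardness.** Lemma 14 combines Feige's tests with many slots [Fei98] and Khot's smoothing construction [Kho02]. Equation (7) is a Schwinger–Dyson identity, a standard tool for Haar matrices [CGM09].

## C Proof of Theorem 7

Fix a valid $\rho$. The iterates $v^t,x^t$ are the means and frequencies of mixtures $\mathcal D_t$. Here $\mathcal D_0$ is the point mass at $0$, and $\mathcal D_{t+1}$ gives weight $1-\eta$ to $\mathcal D_t$ and weight $\eta$ to $w^t$. Define
$$h_z(w)=\ell(z)+\langle\nabla\ell(z),w-z\rangle-\tfrac m2\|w-z\|^2.$$
For $z=\theta v^t$, the point $w^t$ maximizes $h_z$ over $\mathcal B$.

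**Lemma 11.** Some $\mathcal D_t$ with $t\le T$ satisfies one of the following, where $v$ is its mean, $V$ is its variance and $z=\theta v$:
$$\ell(\theta v)/\theta-\tfrac m2V\ge2\,\mathrm{OPT},\tag{3}$$
$$\ell(z)+\langle\nabla\ell(z),v-z\rangle-\tfrac m2V\ge h_z(w^*)-9\epsilon\,\mathrm{OPT}.\tag{4}$$

*Proof.* Let
$$\Phi_t=\frac{\ell(\theta v^t)}\theta+\frac{m\theta}2\|v^t\|^2-\frac m2\mathbb E_{\mathcal D_t}\|w\|^2.$$
Then $\Phi_0=0$, and $\Phi_t$ is at most the left side of (3). Up to a constant, $h_z(w)=\langle\nabla\ell(z)+mz,w\rangle-\frac m2\|w\|^2$. Expanding one step and dropping a nonnegative square gives
$$\Phi_{t+1}-\Phi_t\ge\eta\big(h_z(w^t)-\mathbb E_{\mathcal D_t}h_z(w)\big)-\frac1\theta G\big(z,\theta\eta(w^t-v^t)\big).$$
The vector $w^t-v^t$ is an average of $2k$-sparse vectors of norm at most $2\rho$. By convexity of $G$, the subtracted term is at most $2M\eta^2\rho^2\le8\eta\epsilon\,\mathrm{OPT}$.

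We have $h_z(w^t)\ge h_z(w^*)$, and $\mathbb E_{\mathcal D_t}h_z(w)$ is at most the left side of (4). If (4) fails for all $t<T$, then $\Phi_T\ge T\eta\epsilon\,\mathrm{OPT}\ge2\,\mathrm{OPT}$, which gives (3). $\square$

**Lemma 12.** Let $N=\lceil k/(\gamma\epsilon^2)\rceil$, and suppose $\ell$ is $(k+N)$-regular. Then the mean $v$ of any mixture satisfies $h_v(w^*)\ge(1-16\epsilon)\mathrm{OPT}$.

*Proof.* Every $d$ is an average of $1$-sparse vectors of norm $\|d\|_1$. Hence $G(z,d)\le\frac L2\|d\|_1^2$.

Let $u$ be the average of $N$ independent $1$-sparse vectors, each with mean $v$ and norm $\|v\|_1\le\sqrt k\rho$. Then $u-v$ is a sum of $N$ independent mean-zero increments, each of $\ell_1$-norm at most $2\sqrt k\rho/N$. So
$$\mathbb E\ell(u)\ge\ell(v)-2Lk\rho^2/N\ge\ell(v)-2\epsilon^2m\rho^2.$$
The vectors $u$ and $w^*$ lie in a common coordinate subspace of dimension at most $k+N$. Concavity, strong concavity on that subspace, and Jensen's inequality give
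$$\begin{aligned}\ell(v)+\epsilon\langle\nabla\ell(v),w^*-v\rangle&\ge\mathbb E\,\ell(\epsilon w^*+(1-\epsilon)u)\\&\ge\epsilon\,\mathrm{OPT}+(1-\epsilon)\mathbb E\ell(u)+\tfrac m2\epsilon(1-\epsilon)\|w^*-v\|^2.\end{aligned}$$
Subtract $(1-\epsilon)\ell(v)$, divide by $\epsilon$, and use $\|w^*-v\|\le2\rho$. This yields $h_v(w^*)\ge\mathrm{OPT}-4\epsilon m\rho^2$. $\square$

**Proof of part (a).** Take $\theta=1$. By Lemmas 11 and 12, some iterate has $\ell(v)-\frac m2V\ge(1-25\epsilon)\mathrm{OPT}$. Let $a=\min\{1,\gamma K/k\}$. Then $\ell(av)\ge a\ell(v)$ and $aLk/K\le m$. By Lemma 3, the expected output value is at least
$$a\big(\ell(v)-\tfrac m2V\big)-5\epsilon\,\mathrm{OPT}\ge(a-30\epsilon)\mathrm{OPT}.\qquad\square$$

**Proof of part (b).** Here $L=1$, $m=\gamma$ and $K=k$. Take $\theta=\gamma/(1+\sqrt{1-\gamma^2})\le\gamma$. Then $2\theta=\gamma(1+\theta^2)$, so
$$\alpha:=\alpha(\gamma)=\gamma-(1-\gamma)\theta^2=2\theta-\theta^2.$$
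Consider the iterate from Lemma 11, and put $Q=v^\top Cv+V$. By Lemma 3, for every $a\in[0,1]$ the expected output value is at least
$$a\big(b^\top v-\tfrac a2Q\big)-5\epsilon\,\mathrm{OPT}.$$
If (3) holds, then $b^\top v-\frac\theta2Q\ge2\,\mathrm{OPT}$. Taking $a=\theta$ suffices, since $2\theta\ge\alpha$.

Suppose instead that (4) holds. Let $u$ be the random vector in the proof of Lemma 3 with $a=\theta$, so $\mathbb Eu=z$. Its coordinates are independent, and $C-\gamma I$ has diagonal $1-\gamma$. Hence
$$\mathbb E\,(w^*-u)^\top(C-\gamma I)(w^*-u)=2\big(h_z(w^*)-\mathrm{OPT}\big)+(1-\gamma)\mathbb E\|u-z\|^2.$$
When $|R|\le k$, the vector $w^*-u$ is $2k$-sparse and the quadratic form is nonnegative. Otherwise the form is at least $-2\gamma(\rho^2+\|u\|^2)$. By (2), $\Pr[|R|>k]\le\epsilon$ and $\mathbb E[\|u\|^2\mathbf 1_{|R|>k}]\le2\epsilon\rho^2$. So the left side is at least $-6\epsilon\gamma\rho^2\ge-24\epsilon\,\mathrm{OPT}$. Together with (1), this gives
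$$h_z(w^*)\ge(1-16\epsilon)\mathrm{OPT}-\tfrac12(1-\gamma)\theta^2V.$$
The left side of (4) equals $b^\top v-\frac\alpha2v^\top Cv-\frac\gamma2V$. Therefore $b^\top v-\frac\alpha2Q\ge(1-25\epsilon)\mathrm{OPT}$, and $a=\alpha$ gives the guarantee.

Finally, let $c=\sqrt{1-\gamma^2}$. Then $(1-\gamma)/(1+c)^2\le c^2/(1+c)^2\le1/4$, so $\alpha\ge\gamma-\gamma^2/4$. On $(0,1]$ we also have $1-e^{-\gamma}\le\gamma-\gamma^2/3$. $\square$

## D Proof of Theorem 8

Fix a guess $\tau\in[(1-\epsilon)\tau^*,\tau^*]$.

**Lemma 13.** Every iterate in step 2 has $\|p^t\|_1\le\epsilon k$. If step 3 is reached, then $\|\bar p\|_1\le3\epsilon k$, and each $i$ satisfies $\bar p_i=1$ or $q_i(\bar p)\le2\nu$.

*Proof.* Each update has $\|p^{t+1}\|_1\le F(p^t)/\nu\le\epsilon k$. Since $T\ge2$, both norm bounds follow.

Fix $i$, and let $J=\{t<T:p_i^{t+1}<1\}$. If $|J|\le T/2$, then $\bar p_i=1$. Suppose $|J|>T/2$. Coordinate $i$ does not decrease in steps outside $J$, so
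$$\prod_{t\in J}\frac{q_i(p^t)}\nu=\prod_{t\in J}\frac{p_i^{t+1}}{p_i^t}\le\frac{p_i^T}{p_i^0}\le\frac n{\epsilon k}\le2^{|J|}.$$
The average of $p^t$ over $t\in J$ is entrywise at most $\bar p$. Monotonicity and concavity of $1/q_i$, followed by the AM–GM inequality, give
$$\frac1{q_i(\bar p)}\ge\frac1{|J|}\sum_{t\in J}\frac1{q_i(p^t)}\ge\frac1{2\nu}.\qquad\square$$

**The fractional design.** As a function of $z$, the objective in step 4 is concave. By Lemma 13, its partial derivatives lie in $[0,2\nu]$. At $z=\mathbf 1_O$ we have $p\ge(1-\tau)\mathbf 1_O$, so its maximum is at least $\tau k$ by Lemma 6.

We use the standard mirror ascent bound [Bub15, Theorem 4.2]. For a concave function on $\{z\in[0,1]^n:\|z\|_1=k\}$ with partial derivatives bounded by $\Lambda$, the average of $T'$ entropic steps from the uniform point has error at most $k\Lambda\sqrt{2\ln(n/k)/T'}$. Thus $T'=\lceil8\epsilon^{-4}\ln(n/k)\rceil$ steps suffice. Each entropic projection has the form $z_i\mapsto\min\{1,cz_i\}$ and is computed by sorting and prefix sums.

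In step 5, concavity gives $F((1-\epsilon)p)\ge(1-\epsilon)F(p)$. Since $F(cp)\le c\sum_i\|a_i\|^2$, the number of relevant exponents $j$ is polynomial in the input length, and we test them in one round. Whether or not step 2 exited early, we obtain
$$(1-\epsilon)\tau k\le F(p)\le\tau k,\qquad\|p\|_1\le(1-\tau+3\epsilon)k.$$

**Rounding.** For $r=\lceil\epsilon^{-2}\rceil$ we have $(\ln r)/r\le\epsilon$. Theorem 5 therefore applies with $\Psi\le(1+4\epsilon)k\le2k$. For $k\ge8r^2/\epsilon^2$, it gives
$$\mathbb Ef(S)\ge(1-\epsilon)^3\tau^*k,\qquad\mathbb E(|S|-k)_+\le5\epsilon k.$$
Let $S'$ be the trimmed set. If $|S|>k$, then
$$f(S')\ge\sum_{i\in S'}q_i(\mathbf 1_S)\ge\frac k{|S|}f(S).$$
Since $f(S')\le\mathrm{OPT}$, we always have $f(S)-f(S')\le(|S|-k)_+\mathrm{OPT}/k$. Hence $\mathbb Ef(S')\ge\tau^*k-8\epsilon\,\mathrm{OPT}$. The number of rounds is $O(T+T'+r)$. $\square$

## E Missing Proofs from Section 5

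### E.1 Label Cover

We use the following consequence of the PCP and parallel repetition theorems [ALM+98, Raz98, Fei98]. An instance is a biregular bipartite graph on $(\mathcal V_0,\mathcal U_0)$, with a map $\Sigma_0\to\Omega_0$ on each edge. An edge is satisfied if its map sends the label of its endpoint in $\mathcal V_0$ to the label of its endpoint in $\mathcal U_0$. For every $\zeta>0$, it is NP-hard to decide whether all edges can be satisfied or at most a $\zeta$ fraction can. The degrees and alphabets depend only on $\zeta$.

A *$D$-slot instance* has vertices $\mathcal V$ and tests $\mathcal U$. Each test $u$ has $D$ slots. Slot $j$ holds a vertex $v(u,j)$ and a map $\pi_{u,j}:\Sigma\to\Omega$. Every vertex fills the same number $\Delta$ of slots. We extend each map linearly to $\mathbb R^\Sigma\to\mathbb R^\Omega$ by summing over preimages.

**Lemma 14.** For every $D\ge2$ and $\zeta>0$, it is NP-hard to distinguish the following $D$-slot instances with constant alphabets.

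- **Yes:** some labeling makes all $D$ projected labels agree in every test.
- **No:** for all nonnegative $x_v\in\mathbb R^\Sigma$ with $\|x_v\|_1\le1$, and all $j\ne j'$,
$$\mathbb E_u\big\langle\pi_{u,j}x_{v(u,j)},\ \pi_{u,j'}x_{v(u,j')}\big\rangle\le\zeta.$$

The instances are also *smooth*: two distinct labels of a vertex have equal images in at most a $\zeta$ fraction of its slots.

*Proof.* Let $h=\lceil1/\zeta\rceil$, $\mathcal V=\mathcal V_0^h$ and $\Sigma=\Sigma_0^h$. A test consists of a position $i\in[h]$, vertices of $\mathcal V_0$ for the other positions, a vertex $u_0\in\mathcal U_0$, and a $D$-tuple of edges at $u_0$, with repetition allowed. Slot $j$ inserts the $\mathcal V_0$-endpoint of the $j$th edge at position $i$. Its map applies that edge's map at position $i$ and the identity elsewhere.

Regularity and the Yes case are immediate. Distinct labels can collide only if they differ exactly at position $i$, which gives smoothness.

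For the No case, increase each $x_v$ to a probability vector. Condition on $i$ and on the other positions. Label each vertex of $\mathcal V_0$ by the $i$th coordinate of a sample from the corresponding $x_v$. Label each $u_0$ by projecting an independent such sample along a random incident edge. The expected fraction of satisfied edges is at least the conditional mean of the inner product, which is therefore at most $\zeta$. $\square$

### E.2 Proof of Theorem 9

Take $\epsilon<1-\gamma$ small. Set $c=1-\gamma-\epsilon$, $H=2t/\epsilon^2$, $\zeta=\epsilon^2/H^2$ and $D=2$. There is one feature for each pair in $\mathcal V\times\Sigma$, and $k=|\mathcal V|$. Write $w_v\in\mathbb R^\Sigma$ for the block of vertex $v$. Let $b=\mathbf 1$, and define $C$ by
$$w^\top Cw=\gamma\|w\|^2+\epsilon\sum_v(\mathbf 1^\top w_v)^2+\frac c\Delta\sum_u\big\|\pi_{u,1}w_{v(u,1)}-\pi_{u,2}w_{v(u,2)}\big\|^2.$$
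Writing the three constant coefficients as sums of rational squares gives a rational $X$ with $X^\top X=C$. We take $y=XC^{-1}b$.

The diagonal of $C$ lies in $[\gamma,1]$, and $\gamma I\preceq C\preceq2|\Sigma|I$. Normalizing the columns does not change $f$, and it places all eigenvalues in $[\gamma,2|\Sigma|/\gamma]$.

**Yes case.** Let $w$ be the indicator of a satisfying labeling, divided by $\gamma+\epsilon$. Then $2\ell(w)=k/(\gamma+\epsilon)$.

**No case.** Let $w$ have at most $tk$ nonzero entries. Within a test $u$, write $w_j=w_{v(u,j)}$, $y_j=\mathbf 1^\top w_j$ and $n_j=|\operatorname{supp}(w_j)|$. By regularity, $2\ell(w)/k=\mathbb E_u\Lambda_u$, where
$$\Lambda_u=\frac12\sum_{j=1}^2\big(2y_j-\epsilon y_j^2-\gamma\|w_j\|^2\big)-\frac c2\|\pi_{u,1}w_1-\pi_{u,2}w_2\|^2\le\frac1\epsilon.$$
Call $u$ good if the images of $\operatorname{supp}(w_1)$ and $\operatorname{supp}(w_2)$ are disjoint.

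By Markov's inequality, at most a $2t/H=\epsilon^2$ fraction of tests have some $n_j>H$. Now apply Lemma 14 with $x_v=\mathbf 1_{\operatorname{supp}(w_v)}/H$ when this support has size at most $H$, and $x_v=0$ otherwise. At most a further $H^2\zeta=\epsilon^2$ fraction of tests fail to be good.

In a good test, the last square splits into two. By Cauchy–Schwarz, both $\|w_j\|^2$ and $\|\pi_{u,j}w_j\|^2$ are at least $y_j^2/n_j$. Thus
$$\Lambda_u\le\frac12\sum_{j:n_j>0}\Big(2y_j-(1-\epsilon)\frac{y_j^2}{n_j}\Big)\le\frac{n_1+n_2}{2(1-\epsilon)}.$$
Averaging gives $2\ell(w)/k\le t/(1-\epsilon)+2\epsilon$. The ratio of this bound to the Yes value tends to $\gamma t$ as $\epsilon\to0$. $\square$

### E.3 Proof of Theorem 10

Let $\mu=\tau/(1-\tau)^2$, so that $\mu/(1+\mu)=\psi(\tau)$. Choose constants $D$, then $H$, then $\zeta$, such that
$$\frac DH+\mu H\sqrt\zeta+4\mu^2\Big(\frac1D+H^2\zeta\Big)\le\frac\epsilon4.$$
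Take an instance from Lemma 14. Let $N$ be a multiple of $D$ that is a sufficiently large polynomial in its size. Below, $\mathsf p$ denotes a quantity bounded by a polynomial in that size, independently of $N$ and of the selected set.

**Construction.** The parameter space has one block $\mathbb R^N$ for each test. Put $J=N\Delta/D$ and $k=d=N|\mathcal U|=J|\mathcal V|$.

Split $\mathbb R^N$ into $D$ pieces of dimension $N/D$. For each vertex, split $\mathbb R^J$ into $\Delta$ pieces of that dimension, one for each of its slots. Let $E_{u,j}:\mathbb R^J\to\mathbb R^N$ copy the piece of slot $(u,j)$ into the $j$th piece of $\mathbb R^N$ and annihilate the other pieces.

Draw independent Haar matrices $Q_{u,\omega}\in SO(N)$ for $\omega\in\Omega$, and $O_{v,\sigma}\in SO(J)$ for $\sigma\in\Sigma$. Each pair $(v,\sigma)$ contributes $J$ experiments. They are the columns of the matrix whose $u$th row block is
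$$\sqrt\mu\sum_{j:\,v(u,j)=v}Q_{u,\pi_{u,j}(\sigma)}\,E_{u,j}\,O_{v,\sigma}.$$

**Yes case.** Select all the experiments of a satisfying labeling. Their matrix is $\sqrt\mu$ times the product of a block-diagonal orthogonal matrix, a permutation matrix, and another block-diagonal orthogonal matrix. Its value is $k\mu/(1+\mu)=\psi(\tau)k$.

**No case: removing heavy tests.** Fix an index set $S$ of size $k$ before the matrices are drawn. We first bound $\mathbb Ef(S)$.

Let $O^S_{v,\sigma}$ consist of the selected columns of $O_{v,\sigma}$, and let $Jx_{v,\sigma}$ be their number. Then $x_{v,\sigma}\in[0,1]$ and $\mathbb E_v\|x_v\|_1=1$. Call a vertex heavy if $\|x_v\|_1>H$, and a test heavy if it contains a heavy vertex. At most a $D/H$ fraction of tests are heavy.

Let $A$ be the $k\times k$ matrix of selected experiments, with the rows of heavy tests set to zero. Put $W=(I+AA^\top)^{-1}$ and $R=(I+A^\top A)^{-1}$, so that $\operatorname{Tr}W=\operatorname{Tr}R$. Restoring one row is a rank-one update of $A^\top A$ and lowers $\operatorname{Tr}R$ by at most $1$. Hence
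$$f(S)/k\le1-\operatorname{Tr}(W)/k+D/H.$$
Write $A=\sum_{u,\omega}Z_{u,\omega}$, where $Z_{u,\omega}$ collects the terms containing $Q_{u,\omega}$. This matrix is supported on row block $u$, and is zero if $u$ is heavy.

**No case: two overlap estimates.** Let $\lambda_{u,\omega}=\mathbb E\|Z_{u,\omega}\|_F^2/N$. If $u$ is not heavy, then
$$\lambda_{u,\omega}=\frac\mu D\sum_j\big(\pi_{u,j}x_{v(u,j)}\big)_\omega.$$
Replace $x_v$ by zero at heavy vertices, square, sum over $\omega$, and average over $u$. By the No condition, each term with $j\ne j'$ is at most $H^2\zeta$. By smoothness, the average of the terms with $j=j'$ is at most $\mathbb E_v\|x_v\|^2+H^2\zeta\le1+H^2\zeta$. Therefore
$$\mathbb E_u\sum_\omega\lambda_{u,\omega}^2\le\mu^2\big(1/D+H^2\zeta\big).\tag{5}$$

Next let $\Gamma=\sum_{u,\omega}Z_{u,\omega}^\top Z_{u,\omega}$. Since $E_{u,j}^\top E_{u,j'}=0$ for $j\ne j'$, this matrix is block diagonal over the vertices. Its block for the labels $\sigma,\sigma'$ of $v$ is
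$$\mu\,(O^S_{v,\sigma})^\top\,\Pi\,O^S_{v,\sigma'}.$$
Here $\Pi$ projects onto the pieces of those slots of $v$ that lie in non-heavy tests and give $\sigma,\sigma'$ the same image.

The blocks with $\sigma=\sigma'$ are $\preceq\mu I$. For $\sigma\ne\sigma'$, smoothness gives $\operatorname{Tr}\Pi\le\zeta J$, and $\Pi=0$ if $v$ is heavy. By independence, such a block has expected squared Frobenius norm $\mu^2x_{v,\sigma}x_{v,\sigma'}\operatorname{Tr}\Pi$. These quantities sum to at most $\mu^2H^2\zeta k$. Since $R\succeq0$ and $\|R\|_F\le\sqrt k$,
$$\mathbb E\operatorname{Tr}(\Gamma R)\le\mu\,\mathbb E\operatorname{Tr}R+\mu H\sqrt\zeta\,k.\tag{6}$$

**No case: concentration.** We use the following inequality [Mec19, Theorem 5.17]. Consider a function of independent Haar matrices from special orthogonal groups of dimension at least $N'$. If it is $\Lambda$-Lipschitz in the joint Frobenius metric, then it exceeds its mean by $h$ with probability at most $\exp(-(N'-2)h^2/(24\Lambda^2))$. Here we may take $N'=N/D$.

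Write $\operatorname{Tr}_u$ for the trace of the diagonal block of test $u$. The matrices $A,Z_{u,\omega},W,R$ have operator norm at most $\mathsf p$. They are also $\mathsf p$-Lipschitz functions of the Haar matrices in Frobenius norm. Consequently, each of
$$\frac{\operatorname{Tr}_uW}N,\qquad\frac{\operatorname{Tr}(Z_{u,\omega}RZ_{u,\omega}^\top)}N,\qquad\frac{\operatorname{Tr}(WAZ_{u,\omega}^\top)}N,\qquad\frac{f(S)}k$$
is $(\mathsf p/\sqrt N)$-Lipschitz. Each deviates from its mean by $h$ with probability at most $2\exp(-N^2h^2/\mathsf p)$, and so has variance at most $\mathsf p/N^2$. Denote the first three means by $w_u$, $r_{u,\omega}$ and $t_{u,\omega}$.

**No case: integration by parts.** We claim that
$$\big|t_{u,\omega}-t_{u,\omega}^2-w_ur_{u,\omega}\big|\le\mathsf p/N.\tag{7}$$
Write $Z=Z_{u,\omega}$ and $T=WAZ^\top$. For rows $i,l$ of block $u$, let $X=e_ie_l^\top-e_le_i^\top$. Rotate $Q_{u,\omega}$ on the left by $e^{hX}$ and differentiate at $h=0$. Then $\dot A=\dot Z=XZ$, and the derivative of $WA$ is $W\dot AR-WA\dot A^\top WA$. Hence
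$$\dot T=WX(ZRZ^\top)+TXT-TX.$$
By invariance of Haar measure, $\mathbb E\dot T_{il}=0$.

For any matrices $Y,Y'$, summing $(YXY')_{il}$ over all $i,l$ in the block gives
$$\operatorname{Tr}_uY\cdot\operatorname{Tr}_uY'-\sum_{i,l}Y_{il}Y'_{il}.$$
The last sum has absolute value at most $N\|Y\|\|Y'\|$. Apply this to the three terms of $\dot T$, noting that $\operatorname{Tr}_u$ equals the full trace for $T$ and for $ZRZ^\top$. Divide by $N^2$, and use the variance bounds to factor the expectations. This proves (7).

**No case: conclusion.** Since $0\preceq R\preceq I$, we have $0\le r_{u,\omega}\le\lambda_{u,\omega}$. Since $\|WA\|\le1/2$ and $Z$ has at most $N$ nonzero rows, Cauchy–Schwarz gives $|t_{u,\omega}|\le\frac12\sqrt{\lambda_{u,\omega}}$.

If $\lambda_{u,\omega}\le1$, then $|t_{u,\omega}|\le1/2$, and (7) yields $|t_{u,\omega}|\le2\lambda_{u,\omega}+\mathsf p/N$. If $\lambda_{u,\omega}>1$, then $|t_{u,\omega}|\le\lambda_{u,\omega}$ directly. In both cases,
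$$t_{u,\omega}^2\le4\lambda_{u,\omega}^2+\mathsf p/N.$$

From $WAA^\top=I-W$ we get $\sum_\omega t_{u,\omega}=1-w_u$. Put $r_u=\sum_\omega r_{u,\omega}$. Summing (7) over $\omega$ and rearranging gives
$$w_u\ge\frac1{1+r_u}-4\sum_\omega\lambda_{u,\omega}^2-\frac{\mathsf p}N.$$
Let $\bar w=\mathbb E_uw_u=\mathbb E\operatorname{Tr}(W)/k$. By (6), $\mathbb E_ur_u\le\mu\bar w+\mu H\sqrt\zeta$. Jensen's inequality and (5) now give
$$\bar w-\frac1{1+\mu\bar w}\ge-\mu H\sqrt\zeta-4\mu^2\Big(\frac1D+H^2\zeta\Big)-\frac{\mathsf p}N.$$
As a function of $\bar w$, the left side has derivative at least $1$ and vanishes at $1-\tau$. By the choice of constants,
$$\mathbb Ef(S)/k\le1-\bar w+D/H\le\tau+\epsilon/4+\mathsf p/N.$$

There are at most $2^{\mathsf pN}$ sets $S$. For each, $f(S)/k$ exceeds its mean by $\epsilon/4$ with probability at most $2\exp(-N^2\epsilon^2/\mathsf p)$. For a large enough polynomial $N$, a union bound gives $\mathrm{OPT}\le(\tau+3\epsilon/4)k$ with probability at least $0.99$.

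Finally, Haar matrices can be sampled to inverse-polynomial precision in polynomial time by orthonormalizing Gaussian matrices. Since $f(S)$ is Lipschitz in the experiments, rounding them to rationals of such precision changes every value by at most $\epsilon k/4$. This completes the reduction. $\square$
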